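# Ghost Imaging with Correlated Speckle: Optimal Sampling without Incoherence or Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ghost imaging via sparsity constraint (GISC) is used to resolve details smaller than a speckle grain. In that regime neighboring columns of the sampling matrix are almost parallel, and guarantees based on mutual coherence say nothing. We prove that this correlation does not increase the order of the sampling cost. Consider thermal speckle from any even log-concave source, in any fixed dimension, and any $n$ pixel positions. With probability $1-e^{-cm}$, a convex program recovers all $K$-sparse objects from $m=O(K\log(en/K))$ patterns, however close their points are. For non-negative objects, plain non-negative least squares suffices, and it needs only $O(K\log(K+N))$ patterns, where $N$ counts speckle grains rather than pixels. We also prove noise bounds, and a lower bound that matches when $K\le N^{1-\epsilon}$.

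**Index Terms**—Ghost imaging, speckle, compressive sensing, preconditioning, super-resolution, non-negative least squares.

## I. INTRODUCTION

### A. Ghost Imaging with Correlated Patterns

In GISC [1]–[3], an object $x\in\mathbb R^n$ is lit by $m$ random patterns, and a bucket detector records
$$y=\Psi x+v. \tag{1}$$
Each row of $\Psi$ lists the intensity of one pattern at the $n$ pixels, and $v$ is noise.

Analyses commonly take the entries of $\Psi$ to be independent. Diffraction prevents this once pixels are smaller than a speckle grain, which is the setting of super-resolution GISC [3]. We ask how many patterns are needed for the sampling matrix that the optics actually produces.

### B. Preconditioning

Tong, Wang and Han [1] proposed to repair a physically given $\Psi$ in software. They multiply it by its pseudo-inverse $P$ to lower the mutual coherence, and then apply multiple orthogonal least squares. For independent Gaussian entries they obtain recovery from $O(K^2\log n)$ samples.

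A coherence argument cannot handle arbitrarily fine pixels. The columns of $P\Psi$ span at most $m$ dimensions, so for every $P$ their coherence tends to one as the grid is refined at fixed $m$.

We precondition the object instead. We construct a linear map $\Theta$, an expansion in wave packets adapted to the source, with two properties.

i) **Whitening:** The Euclidean norm of $\Theta h$ is comparable to the standard deviation of the bucket signal of $h$.

ii) **Compressibility:** If $h$ is $K$-sparse, then $\|\Theta h\|_1\le C\sqrt K\|\Theta h\|_2$, even when its spikes almost cancel.

The map is used only in the proofs and never has to be computed.

### C. Reconstruction Methods

Most guarantees for coherent sampling require well-separated spikes [4]–[6]. Positivity removes this requirement for specially designed moment measurements [7].

The closest results for random patterns concern low-rank Toeplitz and Hankel matrices. Chen, Chi and Goldsmith [8] recover an $N\times N$ Toeplitz matrix of rank $K$ from $O(K\log^{10}N)$ quadratic samples. Huang and Li [9] improve this to $O(K\log^2N)$, and Cai *et al.* [10] obtain the same order for Gaussian projections of Hankel matrices. In optical terms, these are one-dimensional periodic systems with a uniformly lit slit.

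Our bound $O(K\log(en/K))$ is the classical rate for independent Gaussian entries. Unlike those bounds, it allows sparsity proportional to $m$ at a fixed sampling rate. It holds in every fixed dimension, with constants independent of the shape of the source and of the pixel positions. It also covers binary micromirror patterns blurred by a lens, which are not quadratic samples.

### D. Organization

Section II fixes the model and collects known tools. Section III states the main theorems, and Section IV applies them to two kinds of illumination. Section V treats optimality, general sources, extended objects and noise. Section VI concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Notations and Definitions

The pixels are distinct points $t_1,\dots,t_n\in\mathbb R^D$, and $1\le K\le n$. We write $\|\cdot\|_*$ for the nuclear norm, $|B|$ for the volume of a set, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Positive constants $c,C$ depend only on $D$ and on the parameter $\kappa$ below, and may change from line to line.

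**Definition 1 (Regular source).** A regular source is an even log-concave probability density $\nu$ on $\mathbb R^D$. Its coherence matrix has entries
$$\Gamma_{jk}=\int e^{i\omega^T(t_j-t_k)}\nu(\omega)\,d\omega .$$

Gaussian beams and uniformly lit symmetric convex apertures are regular. The matrix $\Gamma$ is real with unit diagonal. It is positive definite because distinct exponentials are linearly independent on an open set.

For $h\in\mathbb R^n$ put
$$M(h)=\Gamma^{1/2}\operatorname{diag}(h)\Gamma^{1/2},\qquad \hat h(\xi)=\sum_jh_je^{i\xi^Tt_j},\qquad w=\nu*\nu .$$
Then $\operatorname{tr}M(h)=\mathbf 1^Th$. Errors are measured in the norm
$$\|h\|_\Gamma^2:=\|M(h)\|_F^2=\sum_{j,k}h_jh_k\Gamma_{jk}^2=\int|\hat h|^2w\,d\xi. \tag{2}$$

Let $\sigma_K(x)$ be the sum of all but the $K$ largest singular values of $M(x)$. Each pixel contributes a rank-one matrix to $M(x)$, so $\sigma_K(x)=0$ for $K$-sparse $x$.

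A linear change of coordinates that leaves $\Gamma$ unchanged makes the covariance of $\nu$ the identity. We use these coordinates, in which a grain has size of order one. Let $R\ge2$ satisfy $\|t_j\|_2\le R$ for all $j$, and call $N=R^D$ the number of grains.

**Definition 2 (Admissible patterns).** Let $\kappa\ge1$. A random vector $\psi\in\mathbb R^n$ is admissible for $\nu$ if $\mathbb E\psi=c_0\mathbf 1$ with $c_0\ge1/\kappa$, and if $\varphi=\psi-c_0\mathbf 1$ satisfies
$$\|\varphi^Th\|_{L^2}\ge\kappa^{-1}\|h\|_\Gamma,\qquad \|\varphi^Th\|_{L^p}\le\kappa p\,\|h\|_\Gamma \tag{3}$$
for all $h$ and all $p\ge2$.

The rows $\psi_i=c_0\mathbf 1+\varphi_i$ of $\Psi$ are independent copies of an admissible $\psi$, except in Section V-B. No upper bound on $c_0$ is assumed, so the non-negative lifting of [1] is allowed.

### B. Lemmas

**Lemma 1 (Small-ball method [11, Prop. 5.1], after Mendelson).** Let $E\subset\mathbb R^n$ and $\tau,u>0$. With independent random signs $\varepsilon_i$, put
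$$Q=\inf_{h\in E}\Pr\{|\psi^Th|\ge2\tau\},\qquad W=\mathbb E\sup_{h\in E}\frac1{\sqrt m}\sum_i\varepsilon_i\psi_i^Th .$$
With probability at least $1-e^{-u^2/2}$,
$$\inf_{h\in E}\|\Psi h\|_2\ge\tau\sqrt m\,Q-2W-\tau u .$$

**Lemma 2 (Bernstein's inequality [12, Sec. 2.8]).** Let $X_i$ be independent and centered, with $\|X_i\|_{L^p}\le p$ for all $p\ge2$. Then, for $p\ge2$,
$$\Big\|\sum_ia_iX_i\Big\|_{L^p}\le C\big(\sqrt p\,\|a\|_2+p\|a\|_\infty\big).$$

**Lemma 3 (Log-concave envelopes [13]).** There are $c_1\in(0,1]$ and $C$, depending only on $D$, such that both $f=\nu$ and $f=w$ satisfy
$$c_1\mathbb 1\{\|\xi\|_2\le c_1\}\le f(\xi)\le Ce^{-c_1\|\xi\|_2}.$$

This is the standard bound for centered log-concave densities, applied with covariances $I$ and $2I$.

**Lemma 4 (Packing [14, Lemma 10.12]).** For $K<N_0$, a set of size $N_0$ has at least $(N_0/4K)^{K/2}$ subsets of size $K$ whose pairwise intersections have size less than $K/2$.

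## III. RECOVERY FROM CORRELATED PATTERNS

### A. The Wave-Packet Preconditioner

**Theorem 1.** For every regular source and every set of pixels, there is a linear map $\Theta$ from $\mathbb R^n$ to complex functions on $\mathbb R^{2D}$ such that
$$c\|h\|_\Gamma\le\|\Theta h\|_2\le C\|h\|_\Gamma,\qquad \|\Theta h\|_\infty\le\|h\|_\Gamma,\qquad \|\Theta h\|_1\le C\|M(h)\|_* . \tag{4}$$

*Proof:* See Appendix A.

A $K$-sparse $h$ has $\|M(h)\|_*\le\sqrt K\|h\|_\Gamma$, which gives the compressibility announced in Section I.

The last inequality in (4) is a weighted analogue of one direction of Peller's theorem on trace-class Hankel operators [15]. Versions for intervals and for classes of convex domains are due to Rochberg [16] and to Bampouras and Perfekt [17]. We treat all regular sources at once through a functional form of Macbeath regions [18].

Theorem 1 controls how well random patterns can correlate with a reconstruction error. Let
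$$\mathcal H=\{h:\|h\|_\Gamma\le1,\ \|M(h)\|_*\le\sqrt K\},$$
and let $\mathcal H_+$ consist of the vectors in $\mathcal H$ with at most $K$ negative entries.

**Proposition 1.** Let $(\mathcal A,L)$ be either $(\mathcal H,\log(en/K))$ or $(\mathcal H_+,\log(K+N))$. For every fixed $a\in\mathbb R^m$,
$$\mathbb E\sup_{h\in\mathcal A}\Big|\sum_ia_i\varphi_i^Th\Big|\le C\sqrt K\big(\sqrt L\,\|a\|_2+L\|a\|_\infty\big). \tag{5}$$

*Proof:* See Appendix B.

### B. The Reconstruction Programs

For non-negative objects we use non-negative least squares (NNLS):
$$\min_{z\ge0}\|y-\Psi z\|_2 . \tag{6}$$
It needs no knowledge of the source, the sparsity or the noise level. That positivity can replace regularization is known for independent entries [19] and for unstructured low-rank matrices [20].

For signed objects, such as the difference of two frames, we use the semidefinite program
$$\min_z\|M(z)\|_*\quad\text{subject to}\quad\|y-\Psi z\|_2\le\eta . \tag{7}$$
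Its objective is related to the trace Lasso [21], and it is the $\ell_1$ norm when $\Gamma=I$.

### C. Exact and Stable Recovery

**Theorem 2.** Let $m\ge CK\log(en/K)$. With probability at least $1-e^{-cm}$, the following hold for all $x$ and $v$ in (1).

i) If $x\ge0$, every solution $x^\sharp$ of (6) satisfies
$$\|x^\sharp-x\|_\Gamma\le\frac{\sigma_K(x)}{\sqrt K}+C\frac{\|v\|_2}{\sqrt m}. \tag{8}$$

ii) If $\|v\|_2\le\eta$, every solution of (7) satisfies (8) with $\eta$ in place of $\|v\|_2$.

In particular, every $K$-sparse object is recovered exactly from noiseless data.

For non-negative sparse objects, the number of pixels can be removed from the bound.

**Theorem 3.** Let $m\ge CK\log(K+N)$. With probability at least $1-e^{-cm}$, every solution of (6) satisfies
$$\|x^\sharp-x\|_\Gamma\le C\|v\|_2/\sqrt m$$
for all non-negative $K$-sparse $x$ and all $v$.

*Proof of Theorems 2 and 3:* See Appendix C.

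The norm $\|\cdot\|_\Gamma$ gives little weight to details below a grain, so noise still limits resolution. This is unavoidable. If $x$ and $x'$ have the same total flux, then (3) gives
$$\mathbb E\|\Psi(x-x')\|_2^2\le4\kappa^2m\|x-x'\|_\Gamma^2 .$$
Hence noise of root-mean-square size $O(\|x-x'\|_\Gamma)$ can confuse the two objects, however large $m$ is. Under worst-case noise, the stated number of patterns already gives the accuracy of an unlimited number, up to a constant.

## IV. APPLICATIONS TO PHYSICAL ILLUMINATION

*Thermal speckle* from a source $\nu_0$ has $\psi_j=|F(t_j)|^2$, where $F$ is a stationary circular complex Gaussian field with spectral probability distribution $\nu_0$.

*Blurred binary patterns* model an incoherently lit digital micromirror device, the hardware used in [1]. Let the pupil $\Omega$ be a symmetric convex body, scaled to unit volume, and let $u(t)=\int_\Omega e^{i\omega^Tt}d\omega$. Treat the mirrors as points of pitch $\Delta$, fine enough that $G=[-\pi/\Delta,\pi/\Delta]^D$ contains $2\Omega$. With independent fair bits $b_k$, set
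$$\psi_j=|G|^{-1/2}\sum_{k\in\mathbb Z^D}b_k|u(t_j-\Delta k)|^2 .$$

**Proposition 2.**

i) Suppose the autocorrelation $w_0$ of $\nu_0$ satisfies $w/b\le w_0\le bw$ for some regular source. Then thermal speckle is admissible with $\kappa=C\sqrt b$. If $\nu_0$ is itself regular, one can take $b=1$.

ii) Blurred binary patterns are admissible for a regular source, with $\kappa$ depending only on $D$.

*Proof:* i) Here $c_0=1$. Diagonalizing the Gaussian quadratic form gives $\varphi^Th=\sum_k\lambda_k(X_k-1)$, with independent standard exponentials $X_k$ and $\sum_k\lambda_k^2=\int|\hat h|^2w_0$. This sum is the variance, and Lemma 2 bounds the higher moments.

ii) Put $O(\xi)=|\Omega\cap(\Omega+\xi)|$, so that $|u(t)|^2=\int O(\xi)e^{i\xi^Tt}d\xi$. Parseval's identity on $G$ gives
$$c_0=\tfrac12|G|^{1/2}\ge\tfrac12,\qquad \mathbb E(\varphi^Th)^2=\tfrac14\int|\hat h|^2O^2 .$$
Lemma 2 again bounds the higher moments. It remains to find a regular source whose $w$ is comparable to $O^2$.

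The function $O$ is even, and it is log-concave as a convolution of log-concave functions. Take $\nu(\omega)=\sqrt{O(2\omega)}/Z$, where $Z$ normalizes. The set $S_\beta=(\Omega-\beta)\cap(\beta-\Omega)$ has volume $O(2\beta)$, and
$$Z^2w(2\beta)=\int_{S_\beta}\sqrt{O(2\beta+2z)\,O(2\beta-2z)}\,dz .$$
The integrand is at most $O(2\beta)$ by log-concavity. For $z\in\frac12S_\beta$ we have $S_{\beta\pm z}\supseteq\frac12S_\beta$, so there the integrand is at least $2^{-D}O(2\beta)$. Thus $4^{-D}O^2\le Z^2w\le O^2$. The same inclusion at $\beta=0$ gives $8^{-D/2}\le Z\le1$. ∎

Part i) also covers any profile bounded above and below on a symmetric convex aperture, and planar annular apertures of fixed obscuration ratio.

## V. DISCUSSION

### A. Optimality of the Number of Patterns

Let $a_0=\pi\sqrt D/c_1$. For large $R$, the field of view contains on the order of $N$ points of the lattice $a_0\mathbb Z^D$.

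**Theorem 4.** Suppose the pixels include $N_0\ge64K$ points of $a_0\mathbb Z^D$. With probability at least $0.9$, the following holds. If any decoder achieves $\|x^\sharp-x\|_\Gamma\le B\|v\|_2/\sqrt m$ for all non-negative $K$-sparse $x$ and all $v$, then
$$m\ge\frac{cK\log(N_0/K)}{\log(2+B)} .$$

*Proof:* If $h$ is supported on the lattice, then $\hat h$ is periodic. By Lemma 3, the periodization of $w$ is bounded above and below. Hence $c\|h\|_2\le\|h\|_\Gamma\le C\|h\|_2$.

Let $\mathcal F$ consist of the indicator vectors of the sets in Lemma 4. For $x\in\mathcal F$, (3) gives $\mathbb E\|\Psi x-c_0K\mathbf 1\|_2^2\le CmK$. Apply Markov's inequality first to the average over $\mathcal F$ and then within $\mathcal F$. With probability $0.9$, at least half of the points $\Psi x$ lie in one ball of radius $C\sqrt{mK}$.

The decoder is exact on $\Psi x'$. Viewing this input as noisy data for $x\ne x'$ gives
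$$\|\Psi(x-x')\|_2\ge\sqrt m\,\|x-x'\|_\Gamma/B\ge c\sqrt{mK}/B .$$
Comparing volumes yields $|\mathcal F|/2\le(1+CB)^m$, and the claim follows. ∎

For such pixel sets, Theorem 3 is optimal in order when $K\le N^{1-\epsilon}$ with $\epsilon$ fixed. Theorem 2 is optimal in order at any fixed number of pixels per grain.

### B. What If the Source Is Arbitrary?

Some assumption on the source is necessary, even for an even, band-limited source.

**Proposition 3.** Let $D=1$ and $n=2k$ with $k$ even, and take $t_j=\pi j/k$ for $0\le j<2k$. Let the source have mass $1-\epsilon$ at zero and mass $\epsilon/k$ at each odd integer in $(-k,k)$. Consider $m\le n/2$ thermal patterns. With probability tending to one as $\epsilon\to0$, the $2$-sparse object $e_0+e_k$ is not the only non-negative vector with its data.

*Proof:* There are independent standard complex Gaussians $g_i,G_{ij}$ such that, for $0\le j<k$, the entries $\Psi_{ij}$ and $\Psi_{i,j+k}$ equal
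$$(1-\epsilon)|g_i|^2+\epsilon|G_{ij}|^2\pm2\sqrt{\epsilon(1-\epsilon)}\operatorname{Re}(\bar g_iG_{ij}).$$
If the solution is unique, Farkas' lemma gives a unit vector $a$ such that $f=\Psi^Ta\ge0$ and $f_0=f_k=0$. Then
$$|f_j-f_{j+k}|\le f_j+f_{j+k}-f_0-f_k .$$
For fixed $g,G$, the right side is $O(\epsilon)$ uniformly in $a$. The matrix $[\operatorname{Re}(\bar g_iG_{ij})]$ almost surely has full row rank. So the maximum of the left side over $j$ is at least a fixed multiple of $\sqrt\epsilon$. This is a contradiction for small $\epsilon$. ∎

### C. Extended Objects

Theorem 2 also applies to objects that light many pixels but few grains. Suppose $x\ge0$ is supported in $k$ balls of a sufficiently small constant radius.

Put $u_j(\omega)=\sqrt{\nu(\omega)}e^{i\omega^Tt_j}$, and expand the exponential about the center of the ball containing $t_j$, keeping degrees below $\ell$. By Lemma 3, the remainder has squared $L^2$ norm at most $4^{-\ell}$. The retained terms span at most $K=k\ell^D$ dimensions. Since $M(x)$ has the same nonzero eigenvalues as $\sum_jx_ju_ju_j^*$, we get $\sigma_K(x)\le4^{-\ell}\|x\|_1$ in (8).

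### D. Noise Independent of the Patterns

Such noise averages out.

**Theorem 5.** Let $L=\min\{\log(en/K),\log(K+N)\}$ and $m\ge CKL$. Fix $v$ and $\delta\in(0,1)$. With probability at least $1-e^{-cm}-\delta$, every solution of (6) satisfies
$$\|x^\sharp-x\|_\Gamma\le\frac{C}{\delta m}\Big(|\mathbf 1^Tv|+\sqrt{KL}\,\|v\|_2+\sqrt K\,L\|v\|_\infty\Big)$$
for all non-negative $K$-sparse $x$.

*Proof:* See Appendix C.

For white Gaussian noise of variance $\sigma^2$ and $m\ge L\log m$, the error is of order $\sigma\sqrt{KL/m}$. This is the usual sparse regression rate for well-conditioned designs, obtained here with no conditioning assumption and no tuning.

## VI. CONCLUSION

For regular sources, the mutual coherence created by diffraction does not increase the order of the number of patterns that GISC needs. The usual compressive sensing rate holds without separation, and for non-negative sparse objects the cost stays bounded as the pixels shrink.

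Three limitations remain. The constants grow rapidly with $D$. When $n\gg N$ and $K\ge N^{1-o(1)}$, our upper and lower bounds can differ by a logarithmic factor. Finally, the guarantees concern convex programs, and we prove no bound on the number of steps of a greedy solver.

## APPENDIX A: PROOF OF THEOREM 1

### A. Local Geometry of the Source

Write $\nu=e^{-V}$ with $V$ convex, and let $\mathcal O$ be the interior of $\{V<\infty\}$. For $\alpha\in\mathcal O$, let $g_\alpha$ be the subgradient of $V$ of least norm. Define
$$r_\alpha(z)=V(\alpha+z)-V(\alpha)-g_\alpha^Tz,\qquad \phi_\alpha(z)=r_\alpha(z)+r_\alpha(-z),\qquad B_\alpha=\{\phi_\alpha\le1\}.$$
Both functions are convex, non-negative and zero at the origin. So $B_\alpha$ is a symmetric convex neighborhood of the origin, and $r_\alpha\le s$ on $sB_\alpha$ for $0\le s\le1$.

We have $w(2\alpha)=\nu(\alpha)^2\int e^{-\phi_\alpha}$, and $\{\phi_\alpha\le s\}\subseteq sB_\alpha$ for $s\ge1$. Integrating over level sets gives
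$$e^{-1}\nu(\alpha)^2|B_\alpha|\le w(2\alpha)\le(1+D!)\,\nu(\alpha)^2|B_\alpha| . \tag{9}$$

Let $\beta=\alpha+d$ with $d\in\frac12B_\alpha$. Then $\beta\in\mathcal O$, because it is the midpoint of $\alpha$ and a point where $V$ is finite. We claim that
$$\tfrac14B_\alpha\subseteq B_\beta\subseteq3B_\alpha . \tag{10}$$

Note that $\phi_\beta(z)=r_\alpha(d+z)+r_\alpha(d-z)-2r_\alpha(d)$. This is at most $2$ on $\frac12B_\alpha$, hence at most $1$ on $\frac14B_\alpha$.

Conversely, let $z\in B_\beta$. Then $r_\alpha(d+z)+r_\alpha(d-z)\le2$. Since $\pm z/2$ is the midpoint of $d\pm z$ and $-d$, convexity gives $\phi_\alpha(z/2)\le1+r_\alpha(-d)\le\frac32$. Therefore $z/3\in B_\alpha$, which proves (10).

For $\beta\in\mathcal O$ put $A_\beta(s)=\{\alpha\in\mathcal O:\beta-\alpha\in sB_\alpha\}$. Applying (10), and applying it again with $\alpha$ and $\beta$ exchanged, gives
$$\beta+\tfrac1{16}B_\beta\subseteq A_\beta(\tfrac14)\subseteq A_\beta(\tfrac12)\subseteq\beta+2B_\beta,\qquad |B_\alpha|\ge3^{-D}|B_\beta|\ \text{ on }A_\beta(\tfrac12). \tag{11}$$

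### B. Definition of $\Theta$ and the $L^2$ Bounds

Give the points $\zeta=(\alpha,t)\in\mathbb R^{2D}$ the measure $d\zeta=(2\pi)^{-D}d\alpha\,dt$. For $\alpha\in\mathcal O$ define
$$f_\zeta(\omega)=|B_\alpha|^{-1/2}\,\mathbb 1\{\omega-\alpha\in\tfrac12B_\alpha\}\,e^{r_\alpha(\omega-\alpha)/2}\,e^{-i\omega^Tt},$$
and let $f_\zeta=0$ otherwise. Then $\|f_\zeta\|_2^2\le2^{-D}e^{1/2}\le1$. With $u_j(\omega)=\sqrt{\nu(\omega)}e^{i\omega^Tt_j}$, set
$$\Theta h(\zeta)=\sum_jh_j\Big(\int u_jf_\zeta\,d\omega\Big)^2 .$$

The factor $e^{r_\alpha/2}$ turns $\sqrt\nu$ into an exact exponential on the window:
$$\sqrt{\nu(\alpha+z)}\,e^{r_\alpha(z)/2}=\sqrt{\nu(\alpha)}\,e^{-g_\alpha^Tz/2}.$$
Write the square as a double integral over $\omega,\omega'$ and substitute $\xi=\omega+\omega'$. This gives
$$\Theta h(\alpha,t)=\int\hat h(\xi)k_\alpha(\xi)e^{-i\xi^Tt}d\xi .$$
Here $k_\alpha(2\beta)$ vanishes unless $d=\beta-\alpha\in\frac12B_\alpha$, in which case
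$$k_\alpha(2\beta)=\nu(\beta)\,e^{r_\alpha(d)}\,\frac{|\frac12B_\alpha\cap(2d-\frac12B_\alpha)|}{|B_\alpha|}\le\nu(\beta).$$
If $d\in\frac14B_\alpha$, the intersection contains $d+\frac14B_\alpha$, so $k_\alpha(2\beta)\ge4^{-D}\nu(\beta)$. By (11),
$$256^{-D}\nu(\beta)^2|B_\beta|\le\int k_\alpha(2\beta)^2d\alpha\le2^D\nu(\beta)^2|B_\beta| .$$

By (9), this integral is comparable to $w(2\beta)$ for $\beta\in\mathcal O$. Both vanish almost everywhere outside $\mathcal O$. Plancherel's identity in $t$ and (2) now give the first two inequalities in (4).

### C. The $L^\infty$ and $L^1$ Bounds

Write $M(h)=\sum_k\lambda_kv_kv_k^T$ with real orthonormal $v_k$. This is where we use that $\nu$ is even, so that $\Gamma$ is real.

The Gram matrix of the $u_j$ is $\Gamma$, so the functions $q_k=\sum_j(\Gamma^{-1/2}v_k)_ju_j$ are orthonormal. Since $\operatorname{diag}(h)=\Gamma^{-1/2}M(h)\Gamma^{-1/2}$,
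$$\Theta h(\zeta)=\sum_k\lambda_k\Big(\int q_kf_\zeta\Big)^2 . \tag{12}$$
Bessel's inequality gives $|\Theta h(\zeta)|\le\max_k|\lambda_k|\le\|h\|_\Gamma$.

By Plancherel's identity and (11),
$$\int\Big|\int q_kf_\zeta\Big|^2d\zeta=\int_{\mathcal O}|q_k(\beta)|^2\int_{A_\beta(1/2)}\frac{e^{r_\alpha(\beta-\alpha)}}{|B_\alpha|}\,d\alpha\,d\beta\le e^{1/2}6^D .$$
With (12), this yields $\|\Theta h\|_1\le e^{1/2}6^D\|M(h)\|_*$. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

### A. The Bound on a Subspace

Put $g=\sum_ia_i\varphi_i$ and $b_p=\sqrt p\|a\|_2+p\|a\|_\infty$. By (3) and Lemma 2,
$$\|g^Th\|_{L^p}\le Cb_p\|h\|_\Gamma\qquad(p\ge2). \tag{13}$$

Equip $\mathbb R^n$ with the inner product $\operatorname{Re}\int\Theta h\,\overline{\Theta h'}\,d\zeta$. Its norm is equivalent to $\|\cdot\|_\Gamma$ by (4). Let $\Pi$ be the orthogonal projector onto a subspace with orthonormal basis $h^{(1)},\dots,h^{(d)}$. Define
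$$Z(\zeta)=\sum_k(g^Th^{(k)})\,\Theta h^{(k)}(\zeta),\qquad \rho(\zeta)^2=\sum_k|\Theta h^{(k)}(\zeta)|^2 .$$
Then $g^T\Pi h=\operatorname{Re}\int\bar Z\,\Theta h\,d\zeta$ and $\int\rho^2d\zeta=d$.

By (4), the functionals $h\mapsto\operatorname{Re}\Theta h(\zeta)$ and $h\mapsto\operatorname{Im}\Theta h(\zeta)$ have norm at most $C$. Hence $\rho\le C$.

The real and imaginary parts of $Z(\zeta)$ have the form $g^Th'$ with $\|\Theta h'\|_2\le\rho(\zeta)$. So (13) gives $\|Z(\zeta)\|_{L^p}\le Cb_p\rho(\zeta)$. By Jensen's inequality and Fubini's theorem,
$$\mathbb E\Big(\int|Z|^pd\zeta\Big)^{1/p}\le Cb_p\Big(\int\rho^pd\zeta\Big)^{1/p}\le Cb_p\,d^{1/p}.$$

For $h\in\mathcal H$ and $1/p+1/p'=1$, interpolation and (4) give
$$\|\Theta h\|_{p'}\le\|\Theta h\|_1^{1-2/p}\|\Theta h\|_2^{2/p}\le CK^{1/2-1/p}.$$
Hölder's inequality therefore yields
$$\mathbb E\sup_{h\in\mathcal H}|g^T\Pi h|\le C\sqrt K\,(d/K)^{1/p}\,b_p . \tag{14}$$
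Taking $\Pi=I$ and $p=2\log(en/K)$ proves (5) for $\mathcal H$.

### B. Approximation of $\mathcal H_+$ by Small Subspaces

We show that there are nested subspaces $\mathcal V_J\subseteq\mathbb R^n$, with $\dim\mathcal V_J\le2J^{D+1}$, such that
$$\operatorname{dist}_\Gamma(h,\mathcal V_J)\le e^{-\sqrt J}\quad\text{for all }h\in\mathcal H_+\text{ and }J\ge J_0:=\lceil C(K+R)^3\rceil . \tag{15}$$
The first step is the interpolation at doubled nodes familiar from Gaussian quadrature.

i) **Low moments control all moments.** Fix $h\in\mathcal H_+$ and put
$$A=\max_{\|e\|_2=1,\ 0\le\ell\le2K}\Big|\sum_jh_j(e^Tt_j/R)^\ell\Big| .$$
For a unit vector $e$, let $s_j=e^Tt_j/R\in[-1,1]$. Choose $K$ nodes in $[-1,1]$ that include every $s_j$ with $h_j<0$, and list each twice as $z_0,\dots,z_{2K-1}$.

Let $\pi_k(s)=\prod_{l<k}(s-z_l)$. Its coefficients have absolute sum at most $2^k$, so $|\sum_jh_j\pi_k(s_j)|\le2^kA$ for $k\le2K$. Moreover $h_j\pi_{2K}(s_j)\ge0$ for every $j$, because $\pi_{2K}$ is a square that vanishes wherever $h_j<0$.

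For a smooth complex function $F$ on $[-1,1]$, Newton's formula reads
$$F(s)=\sum_{k<2K}F[z_0,\dots,z_k]\,\pi_k(s)+F[z_0,\dots,z_{2K-1},s]\,\pi_{2K}(s).$$
A divided difference of order $k$ has modulus at most $\|F^{(k)}\|_\infty/k!$. Using the sign property for the last term, we obtain
$$\Big|\sum_jh_jF(s_j)\Big|\le A\sum_{k=0}^{2K}\frac{2^k\|F^{(k)}\|_\infty}{k!}. \tag{16}$$

Take $e$ parallel to $\xi$. With $F(s)=e^{iR\|\xi\|_2s}$, (16) gives
$$|\hat h(\xi)|\le A(1+2R\|\xi\|_2)^{2K}. \tag{17}$$
With $F(s)=s^\ell$, it bounds the degree-$\ell$ Taylor term of $\hat h$ by $A(3R\|\xi\|_2)^\ell/\ell!$. Hence the Taylor polynomial $T_J$ of degree below $J$ satisfies
$$|\hat h(\xi)-T_J(\xi)|\le2A\,(9R\|\xi\|_2/J)^J\qquad\text{for }\|\xi\|_2\le J/(18R). \tag{18}$$

ii) **Upper bound on $A$.** Let $J\ge\max\{18R,4K\}$. By Lemma 3, (18) and $\|h\|_\Gamma\le1$, the $L^2$ norm of $T_J$ on the ball of radius $c_1$ is at most $C+CA(9R/J)^J$.

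The absolute sum of the coefficients of $T_J$ is at most $C^J$ times this norm. This follows by expanding in Legendre polynomials on a cube inside the ball.

The moment of order $\ell$ in the definition of $A$ equals, in modulus, $\ell!/R^\ell$ times the degree-$\ell$ part of $T_J$ at $e$. Since $\ell!/R^\ell\le(J/R)^{J/2}$ for $\ell\le2K$,
$$A\le C^J(J/R)^{J/2}\big(1+A(9R/J)^J\big).$$
Take $J=\lceil C'(K+R)\rceil$ with $C'$ large. The coefficient of $A$ on the right is then at most $\frac12$, so $A\le e^{C(K+R)^2}$.

iii) **The subspaces.** For any $J$, let $\mathcal U_J$ consist of the complex polynomials of degree below $J$, set to zero outside the ball of radius $J/(18R)$. Its real dimension is at most $2J^D$.

Use (18) inside this ball, and use (17) with Lemma 3 outside it. The $L^2(w)$ distance from $\hat h$ to $\mathcal U_J$ is then at most
$$A\big(2^{1-J}+(CKR)^{2K}e^{-cJ/R}\big)\le e^{C(K+R)^2-cJ/R}.$$
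This is at most $e^{-\sqrt J}$ for $J\ge J_0$.

By (2), $h\mapsto\hat h$ is an isometry of $(\mathbb R^n,\|\cdot\|_\Gamma)$ into $L^2(w)$, regarded as a real Hilbert space. Let $\mathcal V_J$ correspond to the orthogonal projection of $\mathcal U_1+\dots+\mathcal U_J$ onto its range. Projection does not increase the distance to $\hat h$, which proves (15).

### C. Completion of the Proof

Let $\Pi_J$ project onto $\mathcal V_J$ in the inner product of Part A. By (15), every $h\in\mathcal H_+$ satisfies
$$h=\Pi_{J_0}h+\sum_{J\ge J_0}(\Pi_{J+1}-\Pi_J)h ,$$
and the $J$th summand has norm at most $Ce^{-\sqrt J}$.

By the Cauchy–Schwarz inequality and (13) with $p=2$, the series contributes at most
$$C\|a\|_2\sum_J(J+1)^{(D+1)/2}e^{-\sqrt J}\le C\|a\|_2$$
to the left side of (5). For the first term, apply (14) with $p=2\log(K+N)$. Since $d\le2J_0^{D+1}$ and $R\le N$, we have $d^{1/p}\le C$. This proves (5) for $\mathcal H_+$. ∎

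## APPENDIX C: PROOF OF THEOREMS 2, 3 AND 5

### A. A Restricted Lower Bound

Let $(\mathcal A,L)$ be either pair in Proposition 1, and let $m\ge CKL$. Define
$$[h]^2=\|h\|_\Gamma^2+c_0^2(\mathbf 1^Th)^2,\qquad E=\{h\in(\kappa+4)\mathcal A:\ [h]=1\}.$$

For $h\in E$, (3) gives $\|\psi^Th\|_{L^2}\ge1/\kappa$ and $\|\psi^Th\|_{L^4}\le5\kappa$. By the Paley–Zygmund inequality, Lemma 1 with $\tau=1/(4\kappa)$ has $Q\ge c$.

The mean $c_0\mathbf 1$ contributes at most $1$ to $W$. For the remaining part, condition on the signs and apply Proposition 1 with $a_i=\varepsilon_i/\sqrt m$. Since $m\ge L$, this gives $W\le C\sqrt{KL}$.

Take $u=Q\sqrt m/2$ in Lemma 1. If the constant in $m\ge CKL$ is large enough, then with probability at least $1-e^{-cm}$,
$$\|\Psi h\|_2\ge c\sqrt m\qquad\text{for all }h\in E. \tag{19}$$

### B. The Reconstruction Error

Let $h=x^\sharp-x$. We claim that for both programs
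$$\|M(h)\|_*\le|\mathbf 1^Th|+2\sqrt K\|h\|_\Gamma+2\sigma_K(x). \tag{20}$$

For (6), $M(x^\sharp)\succeq0$, so $-M(h)\preceq M(x)$. The $K$ largest positive eigenvalues of $-M(h)$ sum to at most $\sqrt K\|h\|_\Gamma$. By Weyl's monotonicity theorem, the remaining positive ones sum to at most $\sigma_K(x)$. Since $\|M(h)\|_*$ equals $\mathbf 1^Th$ plus twice the sum of all these eigenvalues, (20) follows.

For (7), $x$ is feasible. Write $s_k$ for singular values in decreasing order. Minimality and Mirsky's inequality give
$$\|M(x)\|_*\ge\|M(x)+M(h)\|_*\ge\sum_k\big|s_k(M(x))-s_k(M(h))\big| .$$
Splitting the sum at $K$ yields
$$\sum_{k>K}s_k(M(h))\le\sum_{k\le K}s_k(M(h))+2\sigma_K(x),$$
which implies (20).

### C. Conclusion of the Proofs

**Theorem 2.** Take $\mathcal A=\mathcal H$. If $[h]\le\sigma_K(x)/\sqrt K$, there is nothing to prove. Otherwise (20) and $|\mathbf 1^Th|\le\kappa[h]$ show that $h/[h]\in E$. Then (19) gives $[h]\le C\|\Psi h\|_2/\sqrt m$. Finally, $\|\Psi h\|_2\le2\|v\|_2$ for (6) and $\|\Psi h\|_2\le2\eta$ for (7).

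**Theorem 3.** Here $\sigma_K(x)=0$, and $h$ can be negative only on the support of $x$. The same argument applies with $\mathcal A=\mathcal H_+$.

**Theorem 5.** Use the pair with the smaller $L$. If $h\ne0$, then $h/[h]\in E$ as above. Optimality in (6) gives $\|\Psi h\|_2^2\le2v^T\Psi h$. By (19),
$$cm[h]\le|\mathbf 1^Tv|+\sup_{h'\in E}\Big|\sum_iv_i\varphi_i^Th'\Big| .$$
Proposition 1 with $a=v$ and Markov's inequality complete the proof. ∎

## REFERENCES

[1] Z. Tong, J. Wang and S. Han, "Preconditioned multiple orthogonal least squares and applications in ghost imaging via sparsity constraint," arXiv:1910.04926, 2019.

[2] O. Katz, Y. Bromberg and Y. Silberberg, "Compressive ghost imaging," *Appl. Phys. Lett.*, 2009.

[3] W. Gong and S. Han, "Super-resolution far-field ghost imaging via compressive sampling," arXiv:0911.4750, 2009.

[4] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, 2014.

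[5] A. Fannjiang and W. Liao, "Coherence pattern-guided compressive sensing with unresolved grids," *SIAM J. Imaging Sci.*, 2012.

[6] C. Poon, N. Keriven and G. Peyré, "The geometry of off-the-grid compressed sensing," *Found. Comput. Math.*, 2023.

[7] D. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci.*, 2005.

[8] Y. Chen, Y. Chi and A. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, 2015.

[9] G. Huang and S. Li, "Low-rank Toeplitz matrix restoration: Descent cone analysis and structured random matrix," arXiv preprint, 2024.

[10] J.-F. Cai, X. Qu, W. Xu and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, 2016.

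[11] J. Tropp, "Convex recovery of a structured signal from independent random linear measurements," in *Sampling Theory, a Renaissance*, 2015.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[13] A. Kim and R. Samworth, "Global rates of convergence in log-concave density estimation," *Ann. Statist.*, 2016.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[15] V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[16] R. Rochberg, "Toeplitz and Hankel operators on the Paley–Wiener space," *Integral Equations Operator Theory*, 1987.

[17] K. Bampouras and K.-M. Perfekt, "Besov spaces and Schatten class Hankel operators for Hardy and Paley–Wiener spaces in higher dimensions and convex domains," arXiv preprint, 2024.

[18] G. Ewald, D. Larman and C. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, 1970.

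[19] R. Kueng and P. Jung, "Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements," *IEEE Trans. Inf. Theory*, 2018.

[20] M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Inf. Inference*, 2016.

[21] E. Grave, G. Obozinski and F. Bach, "Trace Lasso: A trace norm regularization for correlated designs," *NeurIPS*, 2011.
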